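# A Direct Proof of Equivalence and Strength for the Composite Variable Formulation of Express Shipment Network Design

Claude

*Autonomous unpublished manuscript*

Armacost, Barnhart, and Ware (2002) proved that, when packages cannot change aircraft at intermediate gateways, the composite variable formulation over all composite covers is equivalent to the conventional flow formulation and has a linear programming relaxation that is at least as strong. Their proof passes through a third formulation and five preliminary propositions. We prove the same theorem directly from the definition of a composite cover. Each commodity takes a weighted average of its flows in the composites that cover it, and one inequality shows that these averages fit on the selected aircraft. The proof needs no intermediate formulation, no case analysis, and no bound on the number of legs in a route.

An overnight package carrier must choose a set of flights that can move all of its demand at least cost. The conventional model has one family of variables for aircraft and another for packages, and its linear programming (LP) relaxation is weak because it can pay for just the fraction of an aircraft that it fills. Armacost et al. (2002) replace both families with *composite variables*, each of which selects a group of aircraft able to carry certain demands in full. Their main theorem (Proposition 6 of that paper) compares this formulation, *CVF*, with the flow formulation without ramp transfers, *ESSND-R*. It states that the two are equivalent and that the LP relaxation of *CVF* is at least as strong.

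The published proof converts package flows into *extreme routes*, which are extreme ways of dividing an aircraft's capacity, and later converts them back. This conversion can be omitted. A composite cover is defined by the existence of a feasible flow, so every column of *CVF* already has a flow, and it is enough to average these flows commodity by commodity.

This paper has two aims:

- Give a *direct proof* of the full theorem, using only the definitions of the two formulations.
- Identify the *properties that the proof needs*. Strength uses only that capacity is linear in the design and that the flows of each commodity form a convex set of nonnegative vectors. Equivalence also uses the separation of pickup from delivery and the availability of all composite covers.

Section 1 states the flow model and reviews earlier work. Section 2 defines *CVF*, proves the theorem, and then treats an example and ramp transfers. The entire proof is in §2.2.

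## 1. Background

### 1.1. Overview of the Air Network

Packages travel from gateways to hubs on *pickup* routes and from hubs to gateways on *delivery* routes. The finite route set $R$ is accordingly the disjoint union of $R_P$ and $R_D$. A *commodity* is a gateway-to-hub or hub-to-gateway demand, and the finite commodity set $\mathcal K$ is the disjoint union of $\mathcal K_P$ and $\mathcal K_D$. We call pickup and delivery the two *sides* of the network.

Commodity $k$ has volume $b^k\ge 0$. It may be split among the routes in a set $R(k)$, namely the routes on its own side that connect its gateway and hub. Until §2.4 there are no *ramp transfers*, so a package does not change aircraft at an intermediate gateway.

An *aircraft route* is a pair $(f,r)$ in which fleet type $f$ can fly route $r$. It has cost $d_r^f$ and capacity $u_r^f\ge 0$. A *design* is a nonnegative vector $\mathbf y=(y_r^f)$ indexed by the finitely many aircraft routes. It supplies route $r$ with capacity

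$$(\mathbf U\mathbf y)_r=\sum_f u_r^f y_r^f .$$

The aircraft balance, landing, and fleet size restrictions are written $\mathbf B\mathbf y\le\beta$. Their particular form plays no role below.

### 1.2. The Flow Formulation

The ways of assigning all of commodity $k$ to its routes form the convex set

$$X^k=\Big\{\mathbf x\in\mathbb R_+^{R}:\ \sum_{r\in R(k)}x_r=b^k,\quad x_r=0\text{ for }r\notin R(k)\Big\}.$$

In this notation, *ESSND-R* is

$$\min\ \mathbf d'\mathbf y$$

subject to

$$\sum_{k\in\mathcal K}\mathbf x^k\le \mathbf U\mathbf y, \tag{1}$$

$$\mathbf x^k\in X^k,\quad k\in\mathcal K, \tag{2}$$

$$\mathbf B\mathbf y\le\beta,\qquad \mathbf y\ge \mathbf 0, \tag{3}$$

$$\mathbf y\text{ integral}. \tag{4}$$

Its LP relaxation omits (4). This is model (8)–(14) of Armacost et al. (2002) in vector form. We have fixed $x_r^k=0$ for $r\notin R(k)$, since such a variable could only consume capacity.

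### 1.3. Literature Review

Kim et al. (1999) formulate express shipment network design with explicit flows. Composite variables for this problem are developed in the thesis of Armacost (2000) and in Armacost et al. (2002). The article first relates feasible aircraft loads to convex combinations of extreme routes, treating three cases for routes with at most two legs (its Proposition 1). It then builds an extreme route formulation and compares it with *ESSND-R* (Propositions 2 and 3) and with *CVF* (Propositions 4 and 5). The thesis also relates composite variables to Dantzig–Wolfe decomposition and Chvátal–Gomory rounding. We have not examined its full text, and our point of comparison is the article's proof, the simplest earlier proof known to us.

Recovering a solution of an original model by combining the solutions attached to columns is a standard idea from Dantzig and Wolfe (1960), surveyed by Vanderbeck and Wolsey (2009). Related comparisons between column-based and flow-based formulations appear in Letchford and Salazar-González (2006) for vehicle routing and in Hewitt and Lehuédé (2023) for scheduled service network design.

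Our averaging step applies that standard idea with separate weights for each commodity. Two other ingredients come from Armacost et al. (2002): the mapping (8) below, which is their (30), and the encoding of an integer solution by two composites, which appears in the proof of their Proposition 4. Our contribution is the observation that these suffice without the extreme route theory. None of the cited results is assumed.

## 2. Composite Variables and Averaged Flows

### 2.1. The Composite Formulation

The following combines Definitions 1 and 2 of Armacost et al. (2002).

**Definition 1.** A *composite cover* $c$ consists of an integral design $\boldsymbol\gamma_c$ and a commodity set $\mathcal K_c$, both confined to the same side, such that the design can carry the whole demand of these commodities. That is, there exist flows $\mathbf x_c^k\in X^k$, $k\in\mathcal K_c$, with

$$\sum_{k\in\mathcal K_c}\mathbf x_c^k\le\mathbf U\boldsymbol\gamma_c .$$

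Let $\mathcal C$ be the set of all composite covers. The formulation *CVF* has a variable $v_c$ for each $c\in\mathcal C$, with finitely many nonzero in any solution:

$$\min\ \sum_{c}(\mathbf d'\boldsymbol\gamma_c)\,v_c$$

subject to

$$\sum_{c:\,k\in\mathcal K_c}v_c\ge 1,\quad k\in\mathcal K, \tag{5}$$

$$\sum_c(\mathbf B\boldsymbol\gamma_c)\,v_c\le\beta,\qquad \mathbf v\ge\mathbf 0, \tag{6}$$

$$\sum_c v_c\boldsymbol\gamma_c\ \text{ integral}. \tag{7}$$

Its LP relaxation omits (7). This is model (23)–(27) of Armacost et al. (2002), where $\mathbf v\ge\mathbf 0$ is implicit. The $v_c$ themselves may be fractional even when (7) holds.

### 2.2. Equivalence and Strength

A solution $\mathbf v$ selects the design

$$\mathbf y=\sum_c v_c\boldsymbol\gamma_c . \tag{8}$$

Under this mapping the two objectives agree, (6) gives (3), and (7) is (4). What remains is to find flows for $\mathbf y$.

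**Proposition 1.** *If $\mathbf v$ is feasible for the LP relaxation of* CVF, *then the design (8) admits flows satisfying (1) and (2).*

**Proof.** For each composite $c$, take flows $\mathbf x_c^k$ as in Definition 1. For each commodity $k$, set

$$\sigma_k=\sum_{c:\,k\in\mathcal K_c}v_c,\qquad 
\mathbf x^k=\frac1{\sigma_k}\sum_{c:\,k\in\mathcal K_c}v_c\,\mathbf x_c^k ,$$

noting that $\sigma_k\ge1$ by (5). The vector $\mathbf x^k$ is a convex combination of points of $X^k$, so (2) holds. Because $\sigma_k\ge 1$ and all weights and flows are nonnegative,

$$\sum_{k\in\mathcal K}\mathbf x^k\ \le\ \sum_c v_c\sum_{k\in\mathcal K_c}\mathbf x_c^k\ \le\ \sum_c v_c\,\mathbf U\boldsymbol\gamma_c\ =\ \mathbf U\mathbf y,$$

which is (1). □

We now obtain the main theorem. Write $z_{IP}$ and $z_{LP}$ for the optimal values of a formulation and its LP relaxation, taken as infima and equal to $+\infty$ in the infeasible case.

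**Proposition 2 (Armacost et al. 2002, Proposition 6).** CVF *and* ESSND-R *are equivalent: they have the same feasible integral designs, at the same costs. Every design feasible for the LP relaxation of* CVF *is feasible, at the same cost, for the LP relaxation of* ESSND-R. *In particular,*

$$z_{LP}(\textit{ESSND-R})\le z_{LP}(\textit{CVF})\le z_{IP}(\textit{CVF})=z_{IP}(\textit{ESSND-R}).$$

**Proof.** Mapping (8) and Proposition 1 turn each solution of the *CVF* relaxation into a solution of the *ESSND-R* relaxation with the same design and cost. This proves the claim about the relaxations. Since (7) is (4), it also proves one direction of the equivalence.

For the other direction, let $(\mathbf x,\mathbf y)$ satisfy (1)–(4), and split $\mathbf y=\mathbf y_P+\mathbf y_D$ into its pickup and delivery parts. Then

$$\sum_{k\in\mathcal K_P}\mathbf x^k\le\mathbf U\mathbf y_P,$$

because this is (1) on a pickup route and $0\le0$ on a delivery route. Thus $(\mathbf y_P,\mathcal K_P)$ is a composite cover, and by symmetry so is $(\mathbf y_D,\mathcal K_D)$. Give these two covers weight one and all others weight zero. Every commodity is covered, so (5) holds. The selected design is $\mathbf y$, so (6) and (7) hold and the cost is $\mathbf d'\mathbf y$. □

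This completes the proof of the theorem. The rest of the section concerns its scope.

**Remark.** Armacost et al. (2002, §2.3.2) also describe the columns of *CVF* by combining extreme routes. For their routes of at most two legs, this gives the same covers as Definition 1. Consider an aircraft of capacity $u$ serving commodities $i$ and $j$. Its loads $(a_i,a_j)$ satisfy $0\le a_i\le b^i$, $0\le a_j\le b^j$, and $a_i+a_j\le u$. Any load can be increased until its total is $\min\{u,b^i+b^j\}$. The loads with that total form a segment whose endpoints are the extreme routes. With one commodity $i$, the segment is replaced by the point $\min\{u,b^i\}$.

Given a cover, share the flow on each loaded route among its aircraft in proportion to capacity, and increase each aircraft's load to its segment. This yields a combination of extreme routes with enough capacity for $\mathcal K_c$. Conversely, given such a combination, fill its available capacities, discard the commodities outside $\mathcal K_c$, and scale each remaining commodity down to its demand. This yields the flows of Definition 1.

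### 2.3. Single-Hub Example

Both inequalities in Proposition 2 can be strict. Take one hub $h$ and three gateways, each with one unit of pickup demand. The routes are $1\to2\to h$, $2\to3\to h$, and $3\to1\to h$, flown by one fleet type of capacity 3 and cost 1. There are no delivery demands or side constraints.

In the *ESSND-R* relaxation, three units of demand require a total of at least one aircraft. One third of an aircraft on each route suffices, with each demand split evenly between its two routes. The value is therefore 1.

In *CVF*, a composite with $m$ aircraft costs $m$ and covers at most $2m$ commodities. Adding the three constraints (5) shows that the LP value is at least $3/2$. This is attained by giving weight $1/2$ to each single-aircraft composite that covers two gateways. An integral design therefore needs at least two aircraft, and any two distinct routes suffice. The three values are

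$$1<\tfrac32<2 .$$

Since every feasible integral design costs at least 2, the optimal fractional design of *CVF* is not a convex combination of them. This is why Proposition 1 averages each commodity separately and does not average complete solutions.

### 2.4. Ramp Transfers

When packages may change aircraft, capacity is imposed on the arcs of a time-space network, as in Kim et al. (1999). The rows of $\mathbf U$ are then arcs, and $X^k$ is the set of nonnegative arc flows that send $b^k$ units from the origin of $k$ to its destination. The following statement includes this setting.

**Proposition 3.** *In (1)–(4) and Definition 1, let $\mathbf U$ be any matrix and let each $X^k$ be any convex set of nonnegative vectors indexed by its rows. Then Proposition 1 holds. Suppose also that the rows divide into a pickup side and a delivery side, and that the flows of each commodity and the column of $\mathbf U$ for each aircraft route vanish outside their own side. Then Proposition 2 holds for* CVF *over all composite covers.*

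**Proof.** The proof of Proposition 1 uses only the linearity of $\mathbf U$ and the convexity and nonnegativity of the sets $X^k$. The proof of Proposition 2 additionally splits (1) into its two sides, which the second hypothesis permits. Both proofs therefore apply with rows in place of routes. □

In computation one keeps only some of the composite covers. Proposition 1 remains valid for any such family, since the omitted variables can be set to zero. Equivalence then depends on which covers are kept, and we do not assert it for an arbitrary family.

## 3. Conclusions

The equivalence and strength of the composite variable formulation follow from two facts. A fractional cover yields feasible flows by averaging, and an integer solution is itself a pair of covers. Extreme routes remain useful for constructing composites and give an intermediate bound of their own, but they are not needed to compare *CVF* with *ESSND-R*.
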